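# A short proof of the convergence rates for a ruin probability estimator under low-frequency observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Yang (2014) estimated the ruin probability in a spectrally negative Lévy risk model from observations on a fixed time grid, by Fourier inversion over the frequencies $m_n\le |s|\le M_n$. We give a short proof of their theorem on convergence rates, using second moments only. Under their conditions on the decay of the characteristic function and on the tuning parameters, the mean integrated squared error is shown to be $O(m_n+M_n^{-1})$. This implies all three of their bounds, with $M_n=n$ in the first case as in their proof. The Lévy measure needs a finite second moment instead of a finite fourth moment.

*Keywords:* Ruin probability, Lévy risk model, Empirical characteristic function, Distinguished logarithm.

## 1. Introduction

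The ruin probability is a basic measure of risk in insurance. It depends on the law of the surplus process, which usually has to be inferred from data. Early estimators are due to Frees (1986) and Hipp (1989), among others. For Lévy risk models, Zhang and Yang (2013) treated high-frequency data, and Zhang and Yang (2014) treated data recorded at a fixed interval.

Theorem 1 of Zhang and Yang (2014) bounds the risk of their estimator for three classes of characteristic functions. Its proof, the only one known to us, uses Bernstein's inequality for two truncation events and Rosenthal's inequality for higher moments of a numerator and a denominator. These steps are carried out for each class in turn. The present paper gives one argument for all three classes, based on the variance of a sample mean.

The surplus at time $t$ is $u+X_t$, where $u\ge0$ and $X$ is a Lévy process with $X_0=0$, $\mathbb Ee^{isX_t}=e^{t\Psi(s)}$ and

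$$
\Psi(s)=ics-\frac{\sigma^2}{2}s^2+\int_0^\infty(e^{-isx}-1)\,\nu(dx).
$$

Here $\sigma^2\ge0$ and $\nu$ is a nonzero Lévy measure on $(0,\infty)$. Put $\mu_k=\int_0^\infty x^k\nu(dx)$. We assume throughout that

$$
b:=c-\mu_1>0,\qquad \mu_2<\infty. \tag{1.1}
$$

The first requirement is the net profit condition. With $Y=-\inf_{t\ge0}X_t$, the ruin probability is $\psi(u)=\mathbb P(Y>u)$ for $u\ge0$. We set $\psi(u)=0$ for $u<0$.

Three observations shorten the proof. First, the Fourier transform of $\psi$ involves only one unknown function, so the numerator needs no analysis of its own. Second, a single pathwise inequality handles both truncations and the branch of the logarithm, so no tail probabilities have to be computed. Third, the conditions on the tuning parameters always make the stochastic error negligible against the bias, so there are no competing rates to compare.

The estimator, the Fourier representation of $\psi$ and the use of Plancherel's identity are taken from Zhang and Yang (2014). Controlling an empirical distinguished logarithm through a uniform bound on the empirical characteristic function is a known idea; see van Es et al. (2007) and Duval and Kappus (2017). The latter obtain the bound under a second moment condition, from a grid and Hoeffding's inequality, while Neumann and Reiß (2009) derive uniform bounds from empirical process theory. We use instead the elementary Sobolev inequality $\sup|f|^2\le2\int|ff'|$ for $f(0)=0$. This device is classical: see Gallagher (1967) for exponential sums and Schilling (2000) for Sobolev embeddings applied to random processes.

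Section 2 recalls the estimator, and Section 3 proves the rates. The only result we take from ruin theory is the Pollaczek–Khinchine formula.

## 2. The estimator

We write $\mathcal Fv(s)=\int e^{isx}v(x)\,dx$ and denote the norm of $L^2(\mathbb R)$ by $\|\cdot\|$. The letter $C$ stands for a constant that depends only on $c,\sigma^2,\nu$ and the sampling interval, and may change from line to line. The notation $x_n\lesssim y_n$ means $x_n=O(y_n)$.

### 2.1. Fourier transform of $\psi$

For $s\ne0$ let

$$
D(s)=-\frac{\Psi(-s)}{is}=c-\frac{\sigma^2}{2}is-\int_0^\infty\frac{e^{isx}-1}{is}\,\nu(dx).
$$

Put $\rho=\mu_1/c$. Let $G$ be the exponential law with mean $\sigma^2/(2c)$, or the unit mass at zero if $\sigma=0$. Let $H$ be the law with density $\nu(x,\infty)/\mu_1$ on $(0,\infty)$. The Pollaczek–Khinchine formula (Huzak et al., 2004, Theorem 3.1) states that the law of $Y$ is

$$
(1-\rho)\sum_{j=0}^\infty\rho^j\,G^{(j+1)*}*H^{j*}. \tag{2.1}
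$$

We begin with a direct derivation of the facts needed from Section 2.1 of Zhang and Yang (2014).

**Lemma 1.** *We have $\mathbb EY<\infty$ and, for $s\neq0$,*

$$
\mathcal F\psi(s)=\frac1{is}\Big(\frac b{D(s)}-1\Big),\qquad |D(s)|\ge b,\qquad |\mathcal F\psi(s)|\le\min\Big(\mathbb EY,\frac2{|s|}\Big).
$$

**Proof.** The mean of $H$ is $\mu_2/(2\mu_1)<\infty$, so (2.1) has a finite mean. In particular $\psi\in L^1\cap L^2$. The characteristic functions of $G$ and $H$ are

$$
g(s)=\frac{c}{c-i\sigma^2s/2},\qquad h(s)=\frac1{\mu_1}\int_0^\infty\frac{e^{isx}-1}{is}\,\nu(dx).
$$

Summing the geometric series gives $\mathbb Ee^{isY}=(1-\rho)g/(1-\rho gh)=b/D(s)$, whence $|D(s)|\ge b$. The other claims follow from $\mathcal F\psi(s)=\mathbb E\int_0^Ye^{isu}du=(\mathbb Ee^{isY}-1)/(is)$. $\square$

### 2.2. Definition of the estimator

Fix $\Delta>0$. The data are the increments $Z_j=X_{j\Delta}-X_{(j-1)\Delta}$, $1\le j\le n$. They are independent copies of a variable $Z$ with characteristic function $\phi=e^{\Delta\Psi}$, mean $\Delta b$ and variance $\Delta(\sigma^2+\mu_2)$. Set

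$$
\widehat b=\frac1{n\Delta}\sum_{j=1}^nZ_j,\qquad \widehat\phi(s)=\frac1n\sum_{j=1}^ne^{isZ_j}.
$$

Let $\widetilde\phi(s)=\widehat\phi(s)$ if $|\widehat\phi(s)|\ge n^{-1/2}$, and $\widetilde\phi(s)=1$ otherwise. For a threshold $r_n>0$ define

$$
\widetilde D(s)=-\frac{\operatorname{Log}\widetilde\phi(-s)}{i\Delta s},\qquad
\widehat D(s)=\begin{cases}\widetilde D(s),&|\widetilde D(s)|\ge r_n,\\ r_n,&\text{otherwise}.\end{cases}
$$

With $I_n=\{s:m_n\le|s|\le M_n\}$, the estimator of Zhang and Yang (2014) is

$$
\widehat\psi(u)=\frac1{2\pi}\operatorname{Re}\int_{I_n}e^{-ius}\,\frac1{is}\Big(\frac{\widehat b}{\widehat D(s)}-1\Big)ds. \tag{2.2}
$$

They write the integrand as $e^{-ius}\widehat N/\widehat D$, where $\widehat N=(\widehat b-\widehat D)/(is)$. We use (2.2) for all real $u$, so our upper bounds also cover the error over $u>0$.

**Remark 1.** Log is the distinguished logarithm, that is, the continuous logarithm that vanishes at the origin. If $|\widehat\phi|\ge n^{-1/2}$ on the whole segment from $0$ to $s$, this defines $\operatorname{Log}\widetilde\phi(s)$. Otherwise $\widetilde\phi$ may jump, and a convention is needed. Our results hold for every such convention that is jointly measurable in $s$ and the data, because in that case we use only $|\widehat D|\ge r_n$.

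## 3. Conditions and convergence rates

The three classes are given by the following bounds, required for all real $s$, where $d_0,\beta,\gamma_0>0$ and $\beta_0\in\mathbb R$.

- Class I: $|\phi(s)|\ge d_0$.
- Class II: $|\phi(s)|\ge d_0(1+s^2)^{-\beta/2}$.
- Class III: $|\phi(s)|\ge d_0(1+s^2)^{-\beta_0/2}e^{-\gamma_0|s|^\beta}$.

Zhang and Yang (2014) also impose upper bounds on $|\phi|$, which we do not need. Their conditions on the tuning parameters are as follows.

**Condition M.** Let $r_n=n^{-\kappa_1}$ and $m_n=n^{-\kappa_2}$, and let $\kappa_1,\kappa_2,\alpha>0$.

- (M.1) $M_n\to\infty$ and $\kappa_1+\kappa_2<\frac12$.
- (M.2) $M_n=n^\alpha$ and $\kappa_1+\kappa_2+\alpha\beta<\frac12$.
- (M.3) $M_n=(\alpha\log n)^{1/\beta}$ and $\kappa_1+\kappa_2+\alpha\gamma_0<\frac12$.

The class of $\phi$ will matter only through the number

$$
\varepsilon_n=\frac1{\sqrt n}\sup_{|t|\le M_n}\frac{1+\sigma^2|t|}{|\phi(t)|}\ \ge\ \frac1{\sqrt n}.
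$$

The sampling error of $\widehat\phi$ will be measured by

$$
\Lambda(t)=\frac{\widehat\phi(t)}{\phi(t)}-1,\qquad T(s)=\Big(1+\frac1{|s|}\Big)\sup_{|t|\le|s|}|\Lambda(t)|.
$$

**Lemma 2.** *For $0<|s|\le M_n$ we have $\mathbb E\,T(s)^2\le C\varepsilon_n^2(1+|s|)$.*

**Proof.** Since $\Lambda(-t)=\overline{\Lambda(t)}$, it is enough to consider $0\le t\le s$. The variables $\Lambda(t)$ and $\Lambda'(t)$ are the centred sample means of

$$
\frac{e^{itZ_j}-1}{\phi(t)}\qquad\text{and}\qquad\frac{(iZ_j-\Delta\Psi'(t))\,e^{itZ_j}}{\phi(t)},
$$

respectively. (The second expression already has mean zero, because $\phi'=\Delta\Psi'\phi$.) Now $|e^{itZ}-1|\le\min(2,t|Z|)$, $|\Psi'(t)|\le c+\mu_1+\sigma^2t$ and $\mathbb EZ^2<\infty$. The formula for the variance of a sample mean therefore gives

$$
\mathbb E|\Lambda(t)|^2\le C\varepsilon_n^2\min(1,t^2),\qquad \mathbb E|\Lambda'(t)|^2\le C\varepsilon_n^2.
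$$

As $\Lambda(0)=0$, integrating the derivative of $|\Lambda|^2$ and applying the Cauchy–Schwarz inequality yields

$$
\mathbb E\sup_{0\le t\le s}|\Lambda(t)|^2\le2\int_0^s\mathbb E|\Lambda(t)\Lambda'(t)|\,dt\le C\varepsilon_n^2\,s\min(1,s).
$$

Finally, $(1+1/s)^2s\min(1,s)\le2(1+s)$. $\square$

The next proposition passes from $\widehat\phi$ to the ratio that appears in (2.2).

**Proposition 1.** *Suppose that $r_n\le b/2$ and $\varepsilon_n\le1/2$. Then for $0<|s|\le M_n$,*

$$
\mathbb E\Big|\frac{\widehat b}{\widehat D(s)}-\frac b{D(s)}\Big|^2\le\frac C{r_n^2}\min\big(1,\varepsilon_n^2(1+|s|)\big).
$$

**Proof.** We first show that, for every sample,

$$
\Big|\frac b{\widehat D(s)}-\frac b{D(s)}\Big|\le\frac C{r_n}\min(1,T(s)). \tag{3.1}
$$

Let $\eta=\min(1/2,\,b\Delta/4)$. Since $|\widehat D|\ge r_n$ and $|D|\ge b$, the left side is always at most $b/r_n+1\le2b/r_n$. This proves (3.1) when $T(s)>\eta$.

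Suppose that $T(s)\le\eta$. On $[-|s|,|s|]$ we then have $|\Lambda|\le1/2$, and so $|\widehat\phi|\ge|\phi|/2\ge n^{-1/2}$, because $\varepsilon_n\le1/2$. With log denoting the principal branch, $\Delta\Psi+\log(1+\Lambda)$ is a continuous logarithm of $\widetilde\phi=\widehat\phi$ on this interval, and it vanishes at $0$. Hence it equals $\operatorname{Log}\widetilde\phi$ there. Since $|\log(1+z)|\le2|z|$ for $|z|\le1/2$,

$$
|\widetilde D(s)-D(s)|=\frac{|\log(1+\Lambda(-s))|}{\Delta|s|}\le\frac{2T(s)}\Delta\le\frac b2.
$$

It follows that $|\widetilde D(s)|\ge b/2\ge r_n$, so $\widehat D(s)=\widetilde D(s)$. The left side of (3.1) is thus

$$
\frac b{|D(s)|}\cdot\frac{|\widetilde D(s)-D(s)|}{|\widehat D(s)|}\le\frac{2T(s)}{\Delta r_n},
$$

and (3.1) is proved.

Replacing $b/\widehat D$ by $\widehat b/\widehat D$ adds at most $|\widehat b-b|/r_n$ to the error, and $\mathbb E|\widehat b-b|^2\le C/n\le C\min(1,\varepsilon_n^2)$. The claim now follows from (3.1) and Lemma 2. $\square$

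We can now prove the main result.

**Theorem 1.** *Assume (1.1). Suppose that $\phi$ is in Class I and (M.1) holds, or in Class II and (M.2) holds, or in Class III and (M.3) holds. Then*

$$
\mathbb E\|\widehat\psi-\psi\|^2\lesssim m_n+M_n^{-1}. \tag{3.2}
$$

*In particular:*

1. *In Class I, $\mathbb E\|\widehat\psi-\psi\|^2\lesssim n^{-\kappa_2}$ whenever $M_n\ge n^{\kappa_2}$, for instance for $M_n=n$.*
2. *In Class II, $\mathbb E\|\widehat\psi-\psi\|^2\lesssim\max(n^{-\alpha},n^{-\kappa_2})$.*
3. *In Class III, $\mathbb E\|\widehat\psi-\psi\|^2\lesssim(\alpha\log n)^{-1/\beta}$.*

**Proof.** Since $|\phi(s)|\le e^{-\Delta\sigma^2s^2/2}$, we have $\sigma=0$ in Classes I and II. In the three cases, therefore, $\varepsilon_n$ is at most a constant times

$$
n^{-1/2},\qquad n^{-1/2+\alpha\beta},\qquad n^{-1/2+\alpha\gamma_0}(\log n)^{(1+|\beta_0|)/\beta},
$$

respectively. In each case Condition M gives

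$$
\varepsilon_n=o(r_nm_n). \tag{3.3}
$$

In particular, Proposition 1 applies for large $n$.

As $\psi$ is real, taking the real part in (2.2) cannot increase the error. By Plancherel's identity and Lemma 1,

$$
2\pi\|\widehat\psi-\psi\|^2\le\int_{\mathbb R\setminus I_n}|\mathcal F\psi(s)|^2ds+\int_{I_n}\Big|\frac{\widehat b}{\widehat D(s)}-\frac b{D(s)}\Big|^2\frac{ds}{s^2}.
$$

Lemma 1 bounds the first integral by $2(\mathbb EY)^2m_n+8M_n^{-1}$. By Proposition 1, the expectation of the second is at most

$$
\frac C{r_n^2}\Big(\varepsilon_n^2\int_{m_n}^n\frac{1+s}{s^2}\,ds+\int_n^\infty\frac{ds}{s^2}\Big)
\le\frac{C\varepsilon_n^2}{r_n^2}\Big(\frac1{m_n}+\log\frac n{m_n}+1\Big)
\lesssim\frac{\varepsilon_n^2}{r_n^2m_n},
$$

where we used $1/n\le\varepsilon_n^2$ and $m_n=n^{-\kappa_2}$. By (3.3) this is $o(m_n)$, which proves (3.2). Statements 1–3 follow by substituting $m_n$ and $M_n$. $\square$

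**Remark 2.** Theorem 1 of Zhang and Yang (2014) assumes $\mu_4<\infty$, which together with $\mu_1<\infty$ implies $\mu_2<\infty$. With $\theta=\max(\kappa_2,\alpha(\beta-1))$, it gives the following bounds under Condition M.

| Class | Further restrictions | Bound on $\mathbb E\Vert\widehat\psi-\psi\Vert^2$ |
|---|---|---|
| I | $3\kappa_2<1$ | $\max(n^{-1+2(\kappa_1+\kappa_2)},\,n^{-1+3\kappa_2},\,n^{-\kappa_2})$ |
| II | $2(\kappa_1+\theta)<1$, $\kappa_2+2\theta<1$ | $\max(n^{-1+2(\kappa_1+\theta)},\,n^{-1+\kappa_2+2\theta},\,n^{-\alpha},\,n^{-\kappa_2})$ |
| III | $3\kappa_2<1$ | $(\alpha\log n)^{-1/\beta}$ |

In Class I their statement leaves $M_n$ unspecified, and their proof takes $M_n=n$. Each bound in the table is at least as large as the corresponding one in Theorem 1 above. Their theorem therefore follows in full, and the further restrictions can be dropped. In Class I the tabulated bound is never smaller than $n^{-1/4}$, whereas Theorem 1 gives $n^{-\kappa_2}$ for any $\kappa_2<1/2$, provided that $\kappa_1<1/2-\kappa_2$ and $M_n\ge n^{\kappa_2}$.

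**Remark 3.** For the norm over the whole line, (3.2) has the exact order, so some lower bound on $M_n$ is needed in statement 1. Indeed, the Fourier transform of $\widehat\psi$ vanishes outside $I_n$, and so $2\pi\|\widehat\psi-\psi\|^2\ge\int_{\mathbb R\setminus I_n}|\mathcal F\psi|^2$. As $s\to0$ we have $\mathcal F\psi(s)\to\mathbb EY>0$. By (2.1), the law of $Y$ is absolutely continuous apart from a possible atom at zero. The Riemann–Lebesgue lemma then gives $|s\mathcal F\psi(s)|\to\mathbb P(Y>0)>0$ as $|s|\to\infty$. For large $n$, the integral is thus at least a positive constant times $m_n+M_n^{-1}$.
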